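\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newtheorem{defn}{Definition}
\newtheorem{assume}{Assumption}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Broyd}{Broyd}
\DeclareMathOperator{\Solve}{Solve}

\begin{document}
\title{Deterministic and Random Broyden's Methods in Time-Varying Nonlinear Equations:\\ A Polynomial Gap in Worst-Round Query Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many function values and Jacobian--vector products (without transposes) are needed in each round to follow the root of a time-varying system of $n$ nonlinear equations. The root is nondegenerate and moves slowly. The Jacobian is Lipschitz in the Frobenius norm and, after normalization, changes by at most $\delta$ per round in that norm. The initial root and Jacobian are given.
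For large $n$, $1/n\le\delta\le\sqrt n$, and a polynomial number of rounds that is at least $n^2$, we prove that the optimal budget per round is $\Theta((n\delta)^{2/3})$ for deterministic methods. For randomized methods it is $1+\delta\sqrt n$ up to polylogarithmic factors. Both bounds are attained by methods of Broyden type, with no symmetry or monotonicity assumption.
Thus randomization lowers the cost from $n^{2/3}$ to about $n^{1/2}$ at constant drift, and from $n^{1/3}$ to polylogarithmic at drift $n^{-1/2}$. The gap concerns the most expensive round. It is at most logarithmic if costs may be averaged over rounds.
\end{abstract}

\section{Introduction}

We consider a sequence of nonlinear systems
\begin{equation}\label{obj}
F_t(x)=0,\qquad t=0,1,\dots,T,
\end{equation}
where $F_t:\R^n\to\R^n$ is continuously differentiable with Jacobian $J_t$. The system $F_t$ becomes available in round $t$, and an approximate root is due before the next round. This is the situation in real-time control and simulation \cite{diehl,zavala}. If the root moves slowly, one Newton step
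\[ x_t=x_{t-1}-J_t(x_{t-1})^{-1}F_t(x_{t-1}) \]
per round is enough, but forming the Jacobian takes $n$ directional derivatives. Broyden's method \cite{broyden} avoids this expense by correcting an approximate Jacobian along one direction at a time.

Classically, that direction is the last step. Ye, Lin and Zhang \cite{ye} chose it greedily or at random instead. For a single system they proved that the approximate Jacobians then converge to the true one and that the iterates converge locally at an explicit superlinear rate. They closed by asking for faster quasi-Newton methods. Their work also raises a more basic question: \emph{can random directions achieve anything that deterministic directions cannot?} Their bounds for the two rules are essentially equal, and a constant Jacobian is recovered exactly by one deterministic sweep through the coordinates.

We answer this question for problem \eqref{obj}, where the Jacobian must be learned while it moves. Let $\delta$ bound its change per round in the Frobenius norm, in units where its inverse has norm at most one. A query returns one function value and one Jacobian--vector product. Under the two assumptions of Section~\ref{sec:pre}, and starting from the exact root and Jacobian of $F_0$, we prove the following.
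\begin{enumerate}
\item A combination of cyclic and secant Broyden updates follows the root with $O(1+(n\delta)^{2/3})$ queries in every round. For $\delta\le\sqrt n$ and $T\ge6\sqrt n/\delta$, every deterministic method needs $\Omega((n\delta)^{2/3})$ queries in some round.
\item A randomized multisecant method follows the root with probability $1-\beta$ using $O((1+\delta\sqrt n)\ln^6(2nT/\beta))$ queries in every round. It uses random directions to find out \emph{where} the Jacobian is changing, and it renews secant equations there at graded frequencies.
\item For $\delta\le\sqrt n$, large $n$, and $T$ at least a constant multiple of $\sqrt n\ln n/\delta$, every randomized method needs a budget of $\Omega(\delta\sqrt n/\ln n)$ queries per round.
\end{enumerate}
The lower bounds apply to arbitrary methods with unlimited memory and arithmetic. We are not aware of an earlier polynomial separation between deterministic and randomized quasi-Newton methods.

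\paragraph{Organization.}
Section~\ref{sec:rel} discusses earlier work. Section~\ref{sec:pre} fixes the model and reduces it to a linear problem. Section~\ref{sec:main} presents the two methods and the main results, and Section~\ref{sec:ana} proves these results. Section~\ref{sec:con} lists open questions. Proofs of the lemmas are in the appendix.

\section{Related Work}\label{sec:rel}

The local theory of Broyden's method goes back to Broyden, Dennis and Mor\'e \cite{bdm} and Gay \cite{gay}. Random updates were studied as matrix inversion schemes by Gower and Richt\'arik \cite{gower}. Explicit rates for greedy and random updates were obtained in \cite{rodomanov,lin} for minimization and in \cite{ye} for equations, with later block and Gauss--Newton versions \cite{block,liuluo}. These results concern a fixed matrix or a neighborhood of a fixed solution.

Reusing derivative information along a sequence of problems is standard in continuation \cite{allgower} and Krylov recycling \cite{parks}. A saving of $\sqrt n$ per step \emph{on average} appears in Karmarkar's partial updating \cite{karmarkar}. The closest black-box result that we know is due to Vladu \cite{vladu}. His quasi-Newton interior point method uses, up to logarithms, $\sqrt n$ gradients per standard path-following step, for positive definite Hessians whose relative change is bounded in the Frobenius norm. That bound is amortized through a potential function. Our Jacobians are nonsymmetric, and our bounds hold in each round.

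The ingredients of our deterministic method are known. Powell \cite{powell} mixed secant updates with updates along auxiliary directions. Mokhtari and Patitucci \cite{mokhtari} refresh Hessian columns cyclically and bound the error of the old columns by the distance traveled. What is new here is the exponent $2/3$ and its optimality. Our randomized method borrows random range finding \cite{hmt}, multisecant fitting of the inverse \cite{fang}, and rebuilding on dyadic time scales from dynamic data structures \cite{overmars}. The graded renewal of secant equations and the norm in which we analyze it appear to be new.

Derezi\'nski, Epperly and Meyer \cite{dem} proved that a single orthogonal linear system requires $\Omega(n)$ products when transposes are unavailable, even with randomization. This corresponds to the endpoint $\delta\asymp\sqrt n$ of our results, where there is no gap. Our randomized lower bound extends their hidden Haar argument to a slowly moving matrix. It uses a factorization of the measures $\det(I+U)^\lambda\,dU$ from Neretin's work on Hua integrals \cite{neretin}. Our deterministic lower bound uses the resisting oracle of Nemirovski and Yudin \cite{ny}. A lower bound specific to deterministic solvers, for the backward error of a single linear system, appears in \cite{dmmm}.

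\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $e_1,e_2,\dots$ for the coordinate vectors. The constants in $O$, $\Omega$ and $\Theta$ are absolute. Powers of two are the numbers $1,2,4,\dots$. Arithmetic is exact.

\subsection{Two Assumptions}
The first assumption imposes on each system the nondegeneracy and Lipschitz conditions of \cite{ye}, the latter in the Frobenius form mentioned there.

\begin{assume}\label{a1}
Each $F_t$ has a root $x_t^*$ such that $J_t^*:=J_t(x_t^*)$ satisfies
\[ \norm{(J_t^*)^{-1}}\le c,\qquad \norm{J_t(x)-J_t^*}_F\le M\norm{x-x_t^*}\quad\text{for all }x. \]
\end{assume}

\begin{assume}\label{a2}
There are $\delta,r>0$ with $c^2Mr\le\min\{\delta,1/100\}$ such that, for $t\ge1$,
\[ c\norm{J_t^*-J_{t-1}^*}_F\le\delta,\qquad \norm{J_t^*(x_t^*-x_{t-1}^*)}\le r. \]
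\end{assume}

Thus $r$ is, to first order, the residual created in one round. The condition on $c^2Mr$ keeps the old root in the Newton region of the new one. It also makes $\delta$ account for the change of the Jacobian caused by the motion of the root. No bound on $\norm{J_t^*}$ is assumed.

\begin{defn}
A \emph{method with budget $q$}, where $q$ is a positive integer, is given $x_0=x_0^*$, $J_0^*$, $T$ and the constants above. In round $t$ it adaptively makes at most $q$ queries $(x,u)\mapsto(F_t(x),J_t(x)u)$ and outputs $x_t$. It \emph{tracks with tolerance $\Lambda$} if $\norm{F_t(x_t)}\le\Lambda r$ for all $t\le T$.
\end{defn}

In our upper bounds $\Lambda=1$, and $F_t$ may depend on the earlier outputs, as in a feedback loop. It may not otherwise depend on the method's random choices.

\subsection{Broyden's Update}
For $u\ne0$ let $\Broyd(B,A,u)=B+(A-B)uu^\top/\norm u^2$. This takes one product with $A$. The new error is $(B-A)(I-uu^\top/\norm u^2)$, so
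\begin{equation}\label{eq:broyd}
\norm{\Broyd(B,A,u)-A}_F^2=\norm{B-A}_F^2-\norm{(B-A)u}^2/\norm u^2 .
\end{equation}

Both of our methods use such secant information to take one inexact Newton step per round. Put
\[ A_0=2cJ_0^*,\qquad A_t=2cJ_t(x_{t-1}),\qquad f_t=-2cF_t(x_{t-1}),\qquad \Delta_t=A_t-A_{t-1}. \]
The methods set $x_t=x_{t-1}+z_t$, where $z_t$ should satisfy
\begin{equation}\label{eq:goal}
\norm{A_tz_t-f_t}\le\eta\norm{f_t},\qquad \eta:=1/(8+4\delta).
\end{equation}

\begin{prop}\label{prop:red}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and suppose that \eqref{eq:goal} held in all rounds before $t$. Then
\begin{equation}\label{eq:lin}
\norm{A_t^{-1}}\le1,\qquad \norm{\Delta_t}_F\le d:=8\delta .
\end{equation}
If \eqref{eq:goal} also holds in round $t$, then $\norm{F_t(x_t)}\le r$ and $\norm{x_t-x_t^*}\le cr/2$.
\end{prop}

It remains to solve linear systems subject to \eqref{eq:lin}, when only the current matrix can be applied.

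\section{Deterministic and Random Broyden's Method}\label{sec:main}

\subsection{Algorithm Description}

\paragraph{The deterministic method.}
Algorithm~\ref{alg:det} renews $p$ columns per round. It then runs secant updates on a working copy and accepts only the steps that halve the residual.

\begin{algorithm}[ht]
\caption{Cyclic Broyden's Method}\label{alg:det}
\begin{algorithmic}[1]
\STATE Set $B_0=A_0$ and $p=\min\{n,\lceil(nd)^{2/3}\rceil\}$.
\FOR{$t\ge1$}
\STATE Obtain $B_t$ from $B_{t-1}$ by applying $\Broyd(\cdot,A_t,e_i)$ for the next $p$ indices $i$ in cyclic order.
\STATE Set $B=B_t$, $z=0$, $w=f_t$.
\WHILE{$\norm w>\eta\norm{f_t}$}
\STATE Let $u=B^{-1}w$, or a nonzero null vector of $B$ if $B$ is singular. Query $A_tu$.
\STATE If $\norm{w-A_tu}\le\norm w/2$, set $z\gets z+u$ and $w\gets w-A_tu$.
\STATE Set $B\gets\Broyd(B,A_t,u)$.
\ENDWHILE
\STATE Output $x_t=x_{t-1}+z$.
\ENDFOR
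\end{algorithmic}
\end{algorithm}

\paragraph{The random method.}
Given a failure probability $\beta\in(0,1)$, let
\begin{equation}\label{eq:par}
\ell=\lceil20\ln(2nT/\beta)\rceil,\qquad p=\lceil100\,\ell^2(1+d\sqrt n)\rceil .
\end{equation}
If $p\ge n$, we simply use Newton's method. Otherwise let $\rho$ be the power of two with $n/p\le\rho<2n/p$. The \emph{scales} are the powers of two $b\le\rho$. Their number $L$ satisfies $L+1\le\ell<n$. The method has three parts.

\emph{Sketches.} Let $\Omega_t\in\R^{n\times p}$ have independent $\mathcal N(0,1/p)$ entries. Applying the current matrix to $\Omega_t$ in rounds $t-1$ and $t$ gives
\[ Y_t=\Delta_t\Omega_t . \]
We set $\Delta_t=0$ and $Y_t=0$ for $t\le0$.

\emph{Lists.} A list is an orthonormal set of vectors $g$, each with a \emph{period} $a(g)$ and a stored preimage $z(g)$. The \emph{base list} consists of $e_1,\dots,e_n$, with period $\rho$ and initial preimages $A_0^{-1}e_i$. It is always live and in use.

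At the end of round $s\ge1$, a new list is created for each scale $b$ dividing $s$. It consists of the eigenvectors $g_1,g_2,\dots$ with positive eigenvalues, in decreasing order, of
\begin{equation}\label{eq:Sigma}
\Sigma_{s,b}=\sum_{s-3b<\tau\le s}Y_\tau Y_\tau^\top .
\end{equation}
The period of $g_i$ is the least power of two that is at least $i/(3p)$. It is at most $b$, because $\Sigma_{s,b}$ has rank at most $3bp$. The preimages start at zero. The list is \emph{live} in rounds $s+1,\dots,s+2b$ and \emph{in use} in rounds $s+b+1,\dots,s+2b$. So each scale has at most two live lists and at most one list in use.

\emph{Solver.} In round $t$, with sums over all vectors in use, form
\begin{equation}\label{eq:H}
\Gamma=\sum_g\frac{gg^\top}{a(g)},\qquad H=\Big(\sum_g\frac{z(g)g^\top}{a(g)}\Big)\Gamma^{-1}.
\end{equation}
The matrix $H$ is the weighted least-squares fit to the inverse secant equations $Hg=z(g)$, and $\rho^{-1}I\preceq\Gamma\preceq\ell I$. Let $\V$ be spanned by the columns of $Y_t$ and $Y_{t-1}$ and by the vectors of period $1$ in use. Then $\dim\V\le2p+3pL\le3p\ell$. Let $\Pi$ be the orthogonal projection onto $(\Gamma^{-1/2}\V)^\perp$, and put
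\begin{equation}\label{eq:SP}
S=\Pi\Gamma^{-1/2},\qquad P=\Gamma^{1/2}S .
\end{equation}
Then $P$ is a projection with kernel $\V$, and $SP=S$. For a right-hand side $f$, run
\begin{equation}\label{eq:inner}
w_0=f,\qquad w_{j+1}=w_j-A_tHPw_j\quad(0\le j<\ell),
\end{equation}
and write $Kf=\sum_{j<\ell}HPw_j$ and $Rf=w_\ell$. The linear maps $K$ and $R=I-A_tK$ are applied together with $\ell$ queries. They solve the system modulo $\V$.

To remove the part of the residual in $\V$, draw a standard Gaussian matrix $\Xi\in\R^{n\times9p\ell}$ and compute
\begin{equation}\label{eq:W}
W=A_0^{-1}\Xi-KA_tA_0^{-1}\Xi,\qquad A_tW=RA_tA_0^{-1}\Xi .
\end{equation}
Finally define $\Solve(f)=Kf+Wy$, where $y$ is the least-norm minimizer of $\norm{Rf-A_tWy}$.

\begin{algorithm}[ht]
\caption{Sketched Random Broyden's Method}\label{alg:rand}
\begin{algorithmic}[1]
\STATE Set up the base list. Draw $\Omega_1$ and compute $A_0\Omega_1$.
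\FOR{$t=1,\dots,T$}
\STATE Query $A_t\Omega_t$ and form $Y_t$.
\STATE Form $H$, $P$ and $W$ by \eqref{eq:H}--\eqref{eq:W}, with a fresh $\Xi$. Keep them fixed in this round.
\STATE Compute the output $x_t=x_{t-1}+\Solve(f_t)$.
\STATE \emph{Refresh} each live vector $g$ independently with probability $\min\{1,\ell/a(g)\}$, by setting $z(g)\gets\Solve(g)$.
\STATE Create the new lists. Draw $\Omega_{t+1}$ and query $A_t\Omega_{t+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The \emph{stamp} $s(g)$ is the round in which $z(g)$ was last refreshed. The initial preimages of the base list have stamp $0$.

\subsection{Motivation}
Renewing $p$ columns per round leaves a Frobenius error of about $\sigma=nd/p$. By \eqref{eq:broyd}, secant updates can then waste about $\sigma^2$ queries in a single round. Balancing $p$ against $\sigma^2$ gives $(nd)^{2/3}$. A deterministic method cannot avoid such a round, because an adversary can assemble a hard subproblem in directions that have not been examined recently.

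A random sketch sees such a change while it is being assembled. However, forward products reveal only the column space of the change. Its row space remains unknown, so we cannot hope to make $I-A_tH$ small in the spectral norm. We make it small in an adapted norm instead. Up to solver errors, the columns of $I-A_tH$ lie in the column spaces of the recent $\Delta_\tau$. The metric $\Gamma^{-1}$ discounts those directions, and their secant equations are renewed often to pay for the discount. The $i$th eigenvalue of $\Sigma_{s,b}$ is at most its trace divided by $i$. A renewal frequency of about $p/i$ therefore suffices, and these frequencies sum to $O(p\ln n)$.

\subsection{Main Results}

\begin{thm}\label{thm:det}
Under Assumptions~\ref{a1} and~\ref{a2}, Algorithm~\ref{alg:det} tracks with tolerance $1$ for every $T$. In every round it makes at most
\[ 40(n\delta)^{2/3}+\log_2(8+4\delta)+3=O\big(1+(n\delta)^{2/3}\big) \]
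queries.
\end{thm}

\begin{thm}\label{thm:rand}
Under Assumptions~\ref{a1} and~\ref{a2}, with probability at least $1-\beta$, Algorithm~\ref{alg:rand} tracks with tolerance $1$ and makes
\[ O\big((1+\delta\sqrt n)\ln^6(2nT/\beta)\big) \]
queries in every round $t\le T$.
\end{thm}

Stopping Algorithm~\ref{alg:rand} when it would exceed this bound gives a method with a fixed budget and the same guarantee.

\begin{thm}\label{thm:detlow}
Let $\Lambda$ be an integer with $1\le\Lambda\le\sqrt n/\delta$, and let $T\ge6\sqrt n/\delta$. Suppose that a deterministic method with budget $q$ tracks with tolerance $\Lambda$ on all sequences satisfying Assumptions~\ref{a1} and~\ref{a2}. Then
\[ q\ge\frac{(n\delta)^{2/3}}{28\,\Lambda^{1/3}} . \]
\end{thm}

\begin{thm}\label{thm:randlow}
There is an absolute constant $C$ with the following property. Let $n\ge C$, let $\Lambda$ be an integer with $1\le\Lambda\le\sqrt n/\delta$, and let $T\ge C\sqrt n\ln n/\delta$. Suppose that a randomized method with budget $q$ tracks with tolerance $\Lambda$, with probability at least $1/2$, on each sequence satisfying Assumptions~\ref{a1} and~\ref{a2}. Then
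\[ q\ge\frac{\delta\sqrt n}{C\ln n}. \]
\end{thm}

Both lower bounds hold already for fixed sequences of affine systems with condition number at most $2$. They remain true if the method may apply the Jacobians of past and future rounds as well.

\subsection{Comparison of Rates}
Let $n$ be large, $1/n\le\delta\le\sqrt n$, $n^2\le T\le n^{O(1)}$ and $\Lambda=1$. All four theorems then apply. In the following table, logarithmic factors are omitted in the last row.

\begin{center}
\begin{tabular}{lccc}
\toprule
Queries per round & General $\delta$ & $\delta=1$ & $\delta=n^{-1/2}$\\
\midrule
Newton's method & $n$ & $n$ & $n$\\
Best deterministic method & $(n\delta)^{2/3}$ & $n^{2/3}$ & $n^{1/3}$\\
Best randomized method & $1+\delta\sqrt n$ & $n^{1/2}$ & $1$\\
\bottomrule
\end{tabular}
\end{center}

The greedy rule of \cite{ye} inspects all columns, so it costs $n$ queries in this model. The random rule of \cite{ye} contracts the expected squared Frobenius error by $1-1/n$ per query. For small $\delta$, that estimate calls for about $n\delta$ updates per round to keep the error small.

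The gap does not come from demanding high accuracy. When $c^2Mr=\delta\le1/100$, the Newton region corresponds to a tolerance of order $1/\delta$. At that tolerance Theorem~\ref{thm:detlow} still gives $q=\Omega(\delta n^{2/3})$.

\begin{remark}\label{rem:avg}
The deadline in each round is essential. For $\delta\le\sqrt n$, run Algorithm~\ref{alg:det} with $p=\min\{n,\lceil d\sqrt n\rceil\}$, and reset the working copy only once every $\lceil n/p\rceil$ rounds. By Lemma~\ref{lem:det} below, each such block has at most $36(nd/p)^2$ rejected steps. The average cost over a block is therefore $O(1+\delta\sqrt n)$. The proof of Theorem~\ref{thm:randlow} counts the total number of queries, so this average is optimal up to a factor $O(\ln n)$.
\end{remark}

\section{Analysis of Deterministic and Random Broyden's Method}\label{sec:ana}

\subsection{Upper Bounds}

\begin{lemma}\label{lem:det}
Assume \eqref{eq:lin} up to the current round, and run Algorithm~\ref{alg:det} with any $1\le p\le n$. Then $\norm{B_t-A_t}_F\le(\lceil n/p\rceil-1)d\le nd/p$. If $k$ counts the rejected steps since the last reset of $B$, then $(\norm{B-A_t}_F^2+k/9)^{1/2}$ does not increase within a round. It increases by at most $d$ when a new round begins without a reset.
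\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Argue by induction on $t$, using Proposition~\ref{prop:red}. By Lemma~\ref{lem:det}, a round has at most $9\norm{B_t-A_t}_F^2\le9(nd)^{2/3}$ rejected steps (none if $p=n$). It has at most $\lceil\log_2(1/\eta)\rceil$ accepted steps, after which \eqref{eq:goal} holds. Add $p$ column updates and one function value, and use $(nd)^{2/3}=4(n\delta)^{2/3}$.
\end{proof}

We turn to Algorithm~\ref{alg:rand}, with $p<n$. Then $n>100$, $2\le\rho\le n$ and $d\le\sqrt n/100$. In the next three lemmas, $(A_t,f_t)$ is any sequence that satisfies \eqref{eq:lin} surely and is determined by the outputs before round $t$. The first lemma collects all the probability that we need.

\begin{lemma}\label{lem:events}
With probability at least $1-\beta$, the following hold for all $t\le T$.
\begin{enumerate}
\item[(E1)] $\norm{Y_t}_F^2\le6d^2$.
\item[(E2)] $\sum_{t-\rho<\tau\le t}\Delta_\tau\Delta_\tau^\top\preceq2\sum_{t-\rho<\tau\le t}Y_\tau Y_\tau^\top+(6d^2\ell/p)I$.
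\item[(E3)] At the start of round $t$, every $g$ in use has a stamp $s(g)\ge t-a(g)$.
\item[(E4)] For each period $a$, we have $\sum A_s^{-1}gg^\top A_s^{-\top}\preceq5\ell^2I$. The sum runs over the rounds $s\ge1$ with $t-a\le s<t$ and the vectors $g$ of period $a$ refreshed in round $s$.
\item[(E5)] At most $15p\ell^3$ vectors are refreshed in round $t$.
\item[(E6)] In round $t$, $\norm\Xi\le n^2$, and every $v\in\V$ equals $(I-P)A_tWy$ for some $y$ with $\norm y\le nT\norm v$.
\end{enumerate}
\end{lemma}

Call a vector $z$ computed in round $s$ \emph{accurate for $f$} if $\norm{A_sz-f}\le n^{-3}\norm f$. The next lemma is the main estimate. It shows that old secant equations give a contraction modulo $\V$ for the current matrix.

\begin{lemma}\label{lem:contract}
Suppose that (E1)--(E4) hold up to round $t$ and that all refreshes before round $t$ were accurate. Then, in round $t$,
\[ \norm{S(I-A_tH)\Gamma^{1/2}}\le1/2 . \]
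\end{lemma}

\begin{lemma}\label{lem:solve}
Under the hypotheses of Lemma~\ref{lem:contract} and (E6), $\Solve(f)$ is accurate for every $f$ in round $t$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
If $p\ge n$, Newton's method makes at most $p+1$ queries, and Proposition~\ref{prop:red} applies. Let $p<n$. For the analysis, freeze $(A_t,f_t)$ after the first round in which \eqref{eq:goal} fails, if there is one. By Proposition~\ref{prop:red}, the modified sequence satisfies \eqref{eq:lin} surely, so Lemma~\ref{lem:events} applies.

On the event of that lemma, Lemma~\ref{lem:solve} and induction on $t$ show that every call of $\Solve$ is accurate. Since $n^{-3}\le\eta$, condition \eqref{eq:goal} never fails. Hence no freezing occurs, and Proposition~\ref{prop:red} gives tracking.

A round uses one function value, $2p$ queries for the sketches, and $9p\ell(\ell+1)$ queries for $W$. By (E5), the calls of $\Solve$ use at most $\ell(1+15p\ell^3)$ more. The total is $O(p\ell^4)=O((1+\delta\sqrt n)\ell^6)$.
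\end{proof}

\subsection{Lower Bounds}
Here $F_t(x)=J_tx-b_t$, so the Lipschitz condition holds for every $M\ge0$. A query presents two vectors to be multiplied by a Jacobian. Rescaling $x$ lets us choose a convenient value of $c$. If a construction ends before round $T$, the last system is repeated.

\begin{lemma}\label{lem:shift}
For $m\ge2$ there is a smooth path $Q(\theta)$, $0\le\theta\le\pi/2$, of orthogonal $m\times m$ matrices with $Q(0)=I$, $Q(\pi/2)e_m=\pm e_1$ and $\norm{Q'(\theta)}_F\le\sqrt{2m}$. Moreover, $Q(\theta)e_j\in\operatorname{span}(e_1,\dots,e_{j+1})$ for all $\theta$ and $j<m$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:detlow}]
Take $c=1$, $m=4q\Lambda+2$ and $N=\lceil3\sqrt m/\delta\rceil$. We show that the method fails if
\begin{equation}\label{eq:room}
2m+2qN\le n .
\end{equation}
For $V=[v_1,\dots,v_m]$ with orthonormal columns, define
\[ J_t=I+V\big(Q(\theta_t)-I\big)V^\top,\qquad \theta_t=\tfrac\pi2\min\{t/N,1\},\qquad b_t=\max\{t-N,0\}\,r\,v_1 \]
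for $t\le N+2\Lambda$. Under \eqref{eq:room}, $N+2\Lambda\le6\sqrt n/\delta\le T$. The matrices $J_t$ are orthogonal and change by at most $\frac\pi2\sqrt{2m}/N\le\delta$ per round. The root is zero until round $N$, and afterwards $J_t(x_t^*-x_{t-1}^*)=rv_1$. So both assumptions hold for every $V$.

We choose $V$ while running the method. In rounds $1,\dots,N$, answer as if all Jacobians were $I$. Then choose $v_1$ orthogonal to all vectors presented so far. In the remaining $2\Lambda$ rounds the method presents $4q\Lambda=m-2$ vectors, after padding with zeros. Count its final output as vector number $m-1$. When the $j$th of these vectors arrives, choose $v_{j+1}$ orthogonal to $v_1,\dots,v_j$ and to all vectors presented since round $1$, including this one. There are fewer than $2qN+2m\le n$ constraints, so this is possible.

All columns of $V$ are orthogonal to the vectors of the first $N$ rounds, so the early answers are correct. The $j$th later vector is orthogonal to $v_{j+1},\dots,v_m$. By Lemma~\ref{lem:shift}, its image under any $J_t$ involves only $v_1,\dots,v_{j+1}$, and can be returned at once. The run is therefore the run of the method on one fixed admissible sequence.

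The final output $x$ is orthogonal to $v_m$, and $J_N^\top v_1=\pm v_m$. Hence $\langle J_Nx-2\Lambda rv_1,v_1\rangle=-2\Lambda r$, and the method fails.

A successful method thus violates \eqref{eq:room}. Since $m\le6q\Lambda$, we get
\[ n<14q\Lambda+15\,q^{3/2}\Lambda^{1/2}/\delta . \]
So $q\ge n/(28\Lambda)$ or $q\ge(n\delta/30)^{2/3}\Lambda^{-1/3}$. Because $\Lambda\le\sqrt n/\delta$, we have $n/\Lambda\ge(n\delta)^{2/3}\Lambda^{-1/3}$, and either case gives the claim.
\end{proof}

Random queries would detect the subspace used above. For randomized methods we rotate the whole space instead.

\begin{lemma}\label{lem:product}
Let $n\ge6$ and $m=\lceil401\ln n\rceil$. There are independent random rotations $U_1,\dots,U_m$ of $\R^n$, with products $Q_j=U_j\cdots U_1$, such that the following hold.
\begin{enumerate}
\item[(a)] $\PP(\norm{U_j-I}>1)\le e^{-n}$ for each $j$.
\item[(b)] Suppose that a procedure adaptively selects $k\le n/2$ vectors and sees $Q_1v,\dots,Q_mv$ after each selection $v$. Let $\mathcal X$ be their span. Then the orthogonal projection of $e_1$ onto $Q_m\mathcal X$ has expected squared norm at most $3k/n$.
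\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:randlow}]
Take $c=2$, $N=\lceil2\sqrt n/\delta\rceil$ and $Q_0=I$. For $j=1,\dots,m$, let $J_t$ move from $Q_{j-1}$ to $Q_j$ along the line segment in $N$ equal steps, with $b_t=0$. Then keep $J_t=Q_m$ and let $b_t$ grow by $re_1$ per round for $2\Lambda$ rounds. This takes $T_0=mN+2\Lambda=O(\sqrt n\ln n/\delta)$ rounds.

For large $n$, with probability at least $0.9$ we have $\norm{U_j-I}\le1$ for all $j$. In that case $\langle v,U_jv\rangle\ge1/2$ for unit $v$, so every convex combination of $I$ and $U_j$ has its singular values in $[1/2,1]$. Also $\norm{J_t-J_{t-1}}_F\le\sqrt n/N\le\delta/2$. The sequence is then admissible. Run the method, with its budget enforced, on the random sequence. It succeeds with probability at least $0.45$.

Each presented vector can be answered from one selection in Lemma~\ref{lem:product}. Counting the output $x$ of round $T_0$, there are at most $k=2qT_0+1$ selections. Success means $\norm{Q_mx-2\Lambda re_1}\le\Lambda r$. It implies that the projection of $e_1$ onto $Q_m\mathcal X$ has squared norm at least $3/4$. If $k\le n/20$, Markov's inequality bounds the probability of this by $0.2$, a contradiction. Hence $2qT_0+1>n/20$, which proves the theorem.
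\end{proof}

\section{Conclusion}\label{sec:con}
For time-varying equations with a deadline in every round, and in the parameter range of Section~\ref{sec:main}, we have determined the deterministic query complexity up to a constant and the randomized one up to logarithms. Random update directions give a polynomial saving that no deterministic rule can match.

Our results count queries in exact arithmetic, and we report no experiments. The constants, logarithmic factors and arithmetic cost of Algorithm~\ref{alg:rand} have not been optimized, so a practical version remains to be found. It is also open what happens with noisy queries, and whether a gap persists when transposed products are allowed.

\appendix

\section{Auxiliary Theorems}

\begin{lemma}[Tropp {\cite[Section 2]{tropp}}]\label{aux:tropp}
Let $X_1,\dots,X_k$ be an adapted sequence of integrable symmetric $n\times n$ matrices with $X_i\preceq I$, and let $\E_{i-1}$ denote expectation given the past. With probability at least $1-ne^{-\ell}$,
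\[ \sum_iX_i\preceq\sum_i\big(\E_{i-1}e^{X_i}-I\big)+\ell I . \]
\end{lemma}
This is Markov's inequality for the trace-exponential supermartingale of \cite{tropp}, together with $\log\E_{i-1}e^{X_i}\preceq\E_{i-1}e^{X_i}-I$.

\begin{lemma}[Davidson and Szarek {\cite[Theorem II.13]{ds}}]\label{aux:gauss}
For a standard Gaussian $j\times k$ matrix, the largest singular value exceeds $\sqrt k+\sqrt j+\sqrt{2\ell}$ with probability at most $e^{-\ell}$. If $j\le k$, the $j$th singular value is below $\sqrt k-\sqrt j-\sqrt{2\ell}$ with probability at most $e^{-\ell}$.
\end{lemma}

\section{Proof of Proposition~\ref{prop:red}}
We prove by induction that $\norm{J_t^*(x_t-x_t^*)}\le r/2$. This is clear for $t=0$. Put $h=c^2Mr$, $v=x_{t-1}-x_t^*$ and $J=J_t(x_{t-1})$. The induction hypothesis and Assumption~\ref{a2} give
\[ \norm v\le\tfrac32cr,\qquad \norm{J_t^*v}\le r+(1+\delta)r/2,\qquad c\norm{J-J_t^*}_F\le\tfrac32h . \]
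Since $h\le1/100$, we get $\norm{J^{-1}}\le1.02c$ and $\norm{J_t^*J^{-1}}\le1.02$. The third bound also held in the previous round, so $\norm{\Delta_t}_F\le2(\frac32h+\delta+\frac32h)\le8\delta$. This proves \eqref{eq:lin}.

By Assumption~\ref{a1}, $\norm{F_t(x_{t-1})-J_t^*v}\le\frac M2\norm v^2$. Hence $\norm{F_t(x_{t-1})}\le(2+\delta)r$ and $\norm{Jv-F_t(x_{t-1})}\le\frac32M\norm v^2\le0.04r$. If \eqref{eq:goal} holds, then
\[ \norm{J(x_t-x_t^*)}\le\norm{Jv-F_t(x_{t-1})}+\eta\norm{F_t(x_{t-1})}\le0.29r . \]
Thus $\norm{J_t^*(x_t-x_t^*)}\le r/2$. It follows that $\norm{x_t-x_t^*}\le cr/2$ and $\norm{F_t(x_t)}\le r/2+hr/8\le r$. \qed

\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:det}}
Each column of $B_t$ is the corresponding column of some $A_s$ with $0\le t-s\le\lceil n/p\rceil-1$. So $A_t-B_t$ is a sum of at most $\lceil n/p\rceil-1$ terms $\Delta_\tau D_\tau$, where the $D_\tau$ are diagonal $0$--$1$ matrices. This gives the first claim.

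In a rejected step, let $\epsilon=\norm{(B-A_t)u}$. If $B$ is invertible, then $\epsilon=\norm{w-A_tu}>\norm w/2$, and so $\norm u\le\norm{A_tu}\le\norm w+\epsilon<3\epsilon$. If $B$ is singular, then $\epsilon=\norm{A_tu}\ge\norm u$. By \eqref{eq:broyd}, a rejected step lowers $\norm{B-A_t}_F^2$ by at least $1/9$, and an accepted step does not raise it. The last claim follows from the triangle inequality. \qed

\subsection{Proof of Lemma~\ref{lem:events}}
Reveal the randomness in the order $\Omega_1$, the matrix $\Xi$ of round $1$, the coins of round $1$, $\Omega_2$, and so on. The output $x_{t-1}$ does not use $\Omega_t$. Therefore $A_t$ is determined before $\Omega_t$ is revealed. We bound each failure probability for a fixed $t$.

\emph{(E1) and (E2).} Given the past, a column $y$ of $\sqrt p\,Y_\tau$ is a centered Gaussian vector with covariance $\Phi=\Delta_\tau\Delta_\tau^\top$, and $\tr\Phi\le d^2$. So
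\[ \E\exp\big(\norm y^2/(4d^2)\big)=\det\big(I-\Phi/(2d^2)\big)^{-1/2}\le\sqrt2\le e^{1/2}. \]
Hence (E1) fails with probability at most $e^{p/2-3p/2}\le e^{-\ell}$.

Next, $\E\norm y^2yy^\top=(\tr\Phi)\Phi+2\Phi^2\preceq3d^2\Phi$. For $X=-yy^\top/(3d^2)$ we have $e^X\preceq I+X+X^2/2$, and therefore $\E e^X-I\preceq-\Phi/(6d^2)$. Apply Lemma~\ref{aux:tropp} to all columns with $t-\rho<\tau\le t$, and multiply by $6d^2/p$. This gives (E2) except with probability $ne^{-\ell}$.

\emph{(E3).} A vector of period $a$ in use was live in the preceding $a$ rounds, unless it is a base vector and $t\le\rho$. In that exceptional case its stamp is at least $0\ge t-\rho$. Otherwise it misses all $a$ refreshes with probability at most $e^{-\ell}$. At most $n\ell\le n^2$ vectors are in use.

\emph{(E4) and (E5).} For each coin, let $X=A_s^{-1}gg^\top A_s^{-\top}$ if $g$ is refreshed and $X=0$ otherwise. Then $0\preceq X\preceq I$, so $e^X-I\preceq2X$. There are at most $2L+1\le2\ell$ live lists, and each is orthonormal. The conditional means for period $a$ in one round therefore sum to at most $(2\ell^2/a)I$. Lemma~\ref{aux:tropp}, applied over at most $a$ rounds, bounds the sum in (E4) by $(4\ell^2+\ell)I$. Over all periods, the failure probability is at most $n^2e^{-\ell}$.

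A list other than the base list has at most $3pa$ vectors of period $a$. So the conditional mean of the number of refreshes in a round is at most $2L\cdot3p\ell L+n\ell/\rho\le7p\ell^3$. The scalar case of Lemma~\ref{aux:tropp} gives (E5) except with probability $e^{-\ell}$.

\emph{(E6).} The map $D=(I-P)RA_tA_0^{-1}$ is determined before $\Xi$ is drawn. It takes values in $\V$, and $(I-P)A_tW=D\Xi$. For $v\in\V$ we have $Pv=0$, so $Rv=v$ and $DA_0A_t^{-1}v=v$. Thus $D$ has rank $\dim\V$.

Let the columns of $O$ be an orthonormal basis of $(\ker D)^\perp$. Then $O^\top\Xi$ is a standard Gaussian matrix with at most $3p\ell$ rows and $9p\ell$ columns. By Lemma~\ref{aux:gauss}, except with probability $2e^{-\ell}$, its singular values are at least $1$ and $\norm\Xi\le n^2$. In that case $O^\top\Xi y=O^\top A_0A_t^{-1}v$ has a solution with
\[ \norm y\le\norm{A_0A_t^{-1}}\norm v\le(1+dT)\norm v\le nT\norm v, \]
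and this solution satisfies $D\Xi y=v$.

Summing over all events and rounds gives a failure probability of at most $3n^2Te^{-\ell}\le\beta$. \qed

\subsection{Proof of Lemma~\ref{lem:contract}}

\emph{Step 1: the recent drift is small after applying $S$.}
For a scale $b$, let $s$ be the multiple of $b$ in $[t-2b,t-b-1]$. If $s\ge1$, the list in use at that scale comes from $\Sigma_{s,b}$; otherwise $\Sigma_{s,b}=0$. The sum \eqref{eq:Sigma} includes every $\tau$ with $2b\le t-\tau\le4b$. Hence the scales together cover all $\tau$ with $2\le t-\tau<\rho$. The two remaining sketches satisfy $SY_t=SY_{t-1}=0$.

By (E1), $\tr\Sigma_{s,b}\le18bd^2$. If $g_i$ has period $a\ge2$, then $i>3pa/2$, so its eigenvalue is at most $18bd^2/i\le12\rho d^2/(pa)$. Vectors of period $1$ are annihilated by $S$. Summing over the scales and using $S\Gamma S^\top=\Pi$, we obtain
\[ \sum_{t-\rho<\tau\le t}SY_\tau Y_\tau^\top S^\top\preceq\frac{12\rho d^2}{p}S\Gamma S^\top\preceq\frac{12\rho d^2}pI . \]
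Since $\norm S^2\le\rho<2n/p$, (E2) now gives
\begin{equation}\label{eq:step1}
\Big\|\sum_{t-\rho<\tau\le t}S\Delta_\tau\Delta_\tau^\top S^\top\Big\|\le\frac{24\rho d^2+6\rho d^2\ell}p\le\frac{64\,nd^2\ell}{p^2}.
\end{equation}

\emph{Step 2: the stored preimages have bounded norm as a family.}
Fix a period $a$. Let $G_a$, $Z_a$ and $E_a$ have the columns
\[ g/\sqrt a,\qquad z(g)/\sqrt a,\qquad \big(A_{s(g)}z(g)-g\big)/\sqrt a, \]
where $g$ runs over the vectors of period $a$ in use. There are at most $n^2$ columns, so accuracy gives $\sqrt a\norm{E_a}_F\le n^{-2}$.

By (E3) and (E4), the matrix with columns $A_{s(g)}^{-1}g$ has squared norm at most $5\ell^2+1$. The extra $1$ accounts for base vectors with stamp $0$. This matrix differs from $\sqrt aZ_a$ by at most $n^{-2}$ in the Frobenius norm. Therefore
\begin{equation}\label{eq:step2}
\sqrt a\norm{Z_a}\le3\ell .
\end{equation}

\emph{Step 3: the error due to old secant equations.}
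We have $A_t-A_{s(g)}=\sum_{s(g)<\tau\le t}\Delta_\tau$. By (E3), it follows that
\[ A_tZ_a-G_a=E_a+\sum_{t-a<\tau\le t}\Delta_\tau Z_aD_\tau , \]
where the diagonal $0$--$1$ matrix $D_\tau$ selects the columns with $s(g)<\tau$. After multiplication by $S$, the sum is the block row $[S\Delta_\tau]_\tau$ times the block column $[Z_aD_\tau]_\tau$. By \eqref{eq:step1} and \eqref{eq:step2}, their norms are at most $8d\sqrt{n\ell}/p$ and $3\ell$. Hence
\[ \norm{S(A_tZ_a-G_a)}\le n^{-3/2}+24\,\ell^{3/2}d\sqrt n/p . \]

Place the at most $\ell$ blocks side by side to form $G$ and $Z$. Then $\Gamma=GG^\top$ and $H=ZG^\top\Gamma^{-1}$, so
\[ (I-A_tH)\Gamma^{1/2}=(G-A_tZ)\,G^\top\Gamma^{-1/2},\qquad \norm{G^\top\Gamma^{-1/2}}=1 . \]
Consequently, by \eqref{eq:par},
\[ \norm{S(I-A_tH)\Gamma^{1/2}}\le\sqrt\ell\,\max_a\norm{S(A_tZ_a-G_a)}\le\frac1n+\frac{24\,\ell^2d\sqrt n}p\le\frac12 . \]
This proves the lemma. \qed

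\subsection{Proof of Lemma~\ref{lem:solve}}
From \eqref{eq:SP} and \eqref{eq:inner}, $Sw_{j+1}=S(I-A_tH)\Gamma^{1/2}\,Sw_j$. Both $\norm S$ and $\norm{\Gamma^{1/2}}$ are at most $\sqrt n$. Lemma~\ref{lem:contract} therefore gives $\norm{Pw_j}\le n2^{-j}\norm f$. In particular, $\norm{PR}\le n2^{-\ell}$.

Crude bounds suffice for the rest. Put $\nu=nT$. For $s\le t$ we have $\norm{A_tA_s^{-1}}\le1+dT\le\nu$. The matrix $A_tZ$ has at most $n^2$ columns, each of norm at most $2\nu$, and $\norm{G^\top\Gamma^{-1}}\le\sqrt n$. Thus $\norm{A_tH}\le\nu^3$. Using also \eqref{eq:W} and (E6),
\[ \norm{(I-P)R}\le1+2n\nu^3+n\le\nu^5,\qquad \norm{PA_tW}\le n2^{-\ell}\cdot\nu\cdot n^2\le2^{-\ell}\nu^4 . \]
By (E6), there is $y$ with $(I-P)A_tWy=(I-P)Rf$ and $\norm y\le\nu^6\norm f$. For this $y$,
\[ \norm{Rf-A_tWy}=\norm{PRf-PA_tWy}\le2^{-\ell}(\nu+\nu^{10})\norm f\le n^{-3}\norm f, \]
because $2^\ell\ge(2\nu)^{13}$. The minimizer used by $\Solve$ does at least as well. Since $f-A_t(Kf+Wy)=Rf-A_tWy$, the lemma follows. \qed

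\subsection{Proof of Lemma~\ref{lem:shift}}
Let $G_j(\theta)$ rotate the plane of $e_j,e_{j+1}$ so that $G_je_j=\cos\theta\,e_j+\sin\theta\,e_{j+1}$. Put $Q=G_1\cdots G_{m-1}$. For $j<m$, the vector $Qe_j=G_1\cdots G_je_j$ lies in $\operatorname{span}(e_1,\dots,e_{j+1})$ and equals $e_{j+1}$ at $\theta=\pi/2$. Orthogonality then forces $Q(\pi/2)e_m=\pm e_1$. Finally,
\[ Q'Q^\top=\sum_{j<m}\big(e_{j+1}w_j^\top-w_je_{j+1}^\top\big),\qquad w_j=G_1\cdots G_{j-1}e_j . \]
Each $w_j$ is a unit vector in $\operatorname{span}(e_1,\dots,e_j)$, so the summands have disjoint supports. Hence $\norm{Q'}_F^2=2(m-1)$. \qed

\subsection{Proof of Lemma~\ref{lem:product}}
Put $\lambda=400n$. For a Euclidean space $E$, let $\mu_E$ be the probability measure on $SO(E)$ whose density with respect to Haar measure is proportional to $\det(I+U)^\lambda$. Draw the $U_j$ independently from $\mu_{\R^n}$.

\emph{One observation.} Let $\dim E=h\ge3$, let $x\in E$ be a unit vector, and put $y=Ux$ and $\alpha=\langle x,y\rangle$. Almost surely $\alpha>-1$. In the splitting $E=\R x\oplus x^\perp$, write $y=(\alpha,v)$ and
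\[ U=R_{x,y}\begin{pmatrix}1&0\\0&U'\end{pmatrix},\qquad R_{x,y}=\begin{pmatrix}\alpha&-v^\top\\ v&I-vv^\top/(1+\alpha)\end{pmatrix}. \]
Here $R_{x,y}$ is the plane rotation taking $x$ to $y$. Under Haar measure, $y$ is uniform and $U'$ is an independent Haar rotation of $x^\perp$. The Schur complement of the first entry of $I+U$ is $I+U'$, so
\[ \det(I+U)=(1+\alpha)\det(I+U'). \]
Under $\mu_E$, therefore, $y$ and $U'$ are independent, $U'$ has law $\mu_{x^\perp}$, and $y$ has density proportional to $(1+\alpha)^\lambda$ on the sphere.

In particular, $\xi=(1-\alpha)/2$ has the law $\mathrm{Beta}(\frac{h-1}2,\lambda+\frac{h-1}2)$. Its moments give
\[ \E(1-\alpha^2)=4\E\,\xi(1-\xi)=\frac{(h-1)(2\lambda+h-1)}{(\lambda+h-1)(\lambda+h)} . \]
By symmetry about $x$, this yields
\begin{equation}\label{eq:moment}
\E\,yy^\top=\gamma\,xx^\top+\frac{1-\gamma}hI_E,\qquad \gamma=\frac{\lambda(\lambda-1)}{(\lambda+h)(\lambda+h-1)} .
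\end{equation}
For $h\ge n/2$ we have $0\le\gamma\le(800/801)^2\le e^{-1/401}$.

\emph{Part (a).} For $h=n$ we have $\norm{Ux-x}^2=4\xi$ and $\E\xi^n\le(3n/(2\lambda))^n$. Hence $\PP(\norm{Ux-x}>1/2)\le(24n/\lambda)^n=0.06^n$. The sphere has a $\frac12$-net of at most $5^n$ points, and $\norm{U-I}$ is at most twice the maximum of $\norm{Ux-x}$ over the net. The failure probability is at most $0.3^n\le e^{-n}$.

\emph{Part (b).} Condition on the internal randomness of the procedure. By orthogonalizing, and adding vectors where necessary, we may assume that the selections are orthonormal. Let $\mathcal X$ be the span of those made so far, and put $E_j=(Q_j\mathcal X)^\perp$, with $Q_0=I$. We claim that, given the history,
\[ U_j|_{E_{j-1}}=O_j\widetilde U_j\qquad(1\le j\le m), \]
where the isometries $O_j:E_{j-1}\to E_j$ are determined by the history, and the $\widetilde U_j$ are independent with laws $\mu_{E_{j-1}}$.

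This is true before the first selection. For a new selection $y_0\in E_0$, reveal $y_j=O_j\widetilde U_jy_{j-1}$ in the order $j=1,\dots,m$. Given the history, $y_{j-1}$ is independent of $\widetilde U_j,\dots,\widetilde U_m$. So the one-observation factorization applies to $\widetilde U_j$ with $x=y_{j-1}$. Absorbing the observed plane rotation into $O_j$ proves the claim for the new history.

The spaces $E_j$ have a common dimension $h\ge n/2$. With expectations conditional on the history before $y_0$, \eqref{eq:moment} gives
\[ \norm{\E\,y_jy_j^\top}\le\gamma\norm{\E\,y_{j-1}y_{j-1}^\top}+(1-\gamma)/h . \]
Thus $\E\langle y_m,e_1\rangle^2\le\gamma^m+1/h\le3/n$. The vectors $y_m$ from the $k$ selections form an orthonormal basis of the final space $Q_m\mathcal X$. Summing over them proves (b). \qed

\end{document}
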